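# The Detection Boundary for Random Effects under a Hölder Mean and Cluster-Specific Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small a random effect can be detected when the fixed effects are nonparametric and each cluster has its own unknown covariate distribution. There are $N$ observations in $I$ clusters of equal size. The covariate densities on $[0,1]^d$ are bounded and overlap, and the mean is $\beta$-Hölder with $\beta\le1$. The random intercepts or slopes are bounded and may be related to the covariate distributions. With $\gamma=\beta/d$, the minimax detection boundary for the between-cluster variance is
$$\frac{\sqrt I}{N}+N^{-\frac{4\gamma}{1+2\gamma}}+\min\left\{\Big(\frac{I}{N^2}\Big)^{2\gamma},\ \Big(\frac{\sqrt I}{N^2}\Big)^{\frac{2\gamma}{1+2\gamma}}\right\}.$$
Our bounds match up to constants, except for a factor $\log^3N$ at $\gamma=1/4$ and a factor $\log\log N$ near one critical value of $I$. For intermediate $I$, the boundary is attained by a test that learns from the covariate graph the directions in which the mean can imitate a random effect. For random intercepts and clusters of size at least three, the same bounds hold when the covariates lie on an unknown smooth $d$-dimensional surface in $\mathbb R^p$, however large $p$ is.

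## 1. Introduction

Hospitals treat different patients, schools enrol different students, and field blocks differ in their soil. An analyst who sees variation between such clusters must decide whether the covariates explain it or whether a random effect is needed. This is hard when the effect of the covariates is unknown, because any part of it left unadjusted looks like a cluster effect.

In this work, we find the smallest between-cluster variance that can be detected under a Hölder mean, for every number of clusters. The question comes from Chu and Bai (2025), who proposed testing for random effects with a similarity graph on the covariates in place of a fitted model. They calibrate by permuting cluster labels. This presumes that the covariates have the same distribution in every cluster, which the absence of a random effect does not imply. The covariates in their own field trial show block structure. They also report low power against pure random slopes, and leave open how dense the graph should be.

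To handle cluster-specific covariates, we compare responses along edges that join different clusters. A dense graph gives precise but biased comparisons, and a sparse graph gives the reverse. Our main finding is that balancing the two on one graph does not give the best rate. Once each cluster has a few edges, the pattern of edges between clusters reveals a low-dimensional subspace that holds most of the bias. A dense graph can be used outside this subspace and sparser graphs inside it. This gains a power of $N$ over a wide range of $I$, and a lower bound shows that the resulting exponents are optimal. For example, with a Lipschitz mean in three dimensions, random effects can be detected at the same rate as if the mean were known exactly when $I\gtrsim N^{2/5}$.

Inference for random effects with many covariates has mostly been studied in sparse linear models (Li, Cai and Li, 2022; Law and Ritov, 2023). Akritas and Papadatos (2004) treat many groups without covariates, and Dette and Neumeyer (2001) compare a fixed number of regression curves. Some restriction on the mean is unavoidable (Shah and Peters, 2020). Neykov, Balakrishnan and Wasserman (2021) give minimax tests of conditional independence, but their conditions would require the label probabilities to be smooth in the covariates. Kramer, Kennedy and Opper (2026) estimate many treatment effects under sparsity, given nuisance estimators of prescribed accuracy.

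The closest work concerns a single parameter under a rough regression function. The term $N^{-4\gamma/(1+2\gamma)}$ is the square of the rate of Robins et al. (2008, 2009) for one treatment effect with a propensity score of smoothness zero. Differences over very close pairs appear in Robins et al. (2008) and in work on the error variance (Shen et al., 2020; Aronow and Lopatto, 2026). The term $\sqrt I/N$ is the classical chi-square rate (Ingster and Suslina, 2003). Our contribution is the dependence on $I$ between these extremes, with the multiscale test and the lower bound that establish it.

### 1.1 Notation and assumptions

There are $I\ge2$ clusters of size $n\ge2$, and $N=nI$. Observation $i$ belongs to cluster $s(i)$, and
$$Y_i=f(X_i)+z(X_i)^\top u_{s(i)}+\varepsilon_i .$$
The function $z:[0,1]^d\to\mathbb R^q$ is known and is scaled so that $\int zz^\top dx\succeq\mathbf I_q$. Taking $z\equiv1$ gives random intercepts. Other choices give random slopes, with or without an intercept.

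We work conditionally on $u=(u_1,\dots,u_I)$, and assume that the pairs $(X_i,\varepsilon_i)$ are then independent. Fix $\beta\in(0,1]$ and $\kappa\ge2$.

- **(A1)** In cluster $s$, $X_i$ has an unknown density $g_s$ on $[0,1]^d$. For all $s,t$, we have $g_s\le\kappa$ and $g_s\le\kappa g_t$.
- **(A2)** Both $f$ and $z$ are $\beta$-Hölder with constant $\kappa$. Also $\|z\|\le\kappa$ and $\int zz^\top g_s\succeq\kappa^{-1}\mathbf I_q$.
- **(A3)** $E(\varepsilon_i\mid X_i)=0$, $E(\varepsilon_i^2\mid X_i)\le1$, and $\max_s\|u_s\|\le1$.

The densities need not be smooth or bounded below. The between-cluster variance is
$$\tau^2=\frac1I\sum_s\|u_s-\bar u\|^2,\qquad \bar u=\frac1I\sum_su_s,$$
and the hypothesis of no random effect is $H_0:\tau=0$.

Fix $\alpha\in(0,1/2)$. The *detection boundary* $\rho_*^2$ is the infimum of those $t$ for which some test has, uniformly over (A1)–(A3), size at most $\alpha$ and power at least $1-\alpha$ whenever $\tau^2\ge t$. The guarantee is uniform in $u$. It therefore covers effects that are correlated with each other, or with the covariate distributions as in Mundlak (1978).

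Write $\gamma=\beta/d$ and $\iota_1=4\gamma/(1+2\gamma)$. Positive constants $c,C$ depend only on $(d,q,\beta,\kappa,\alpha)$, and $N$ is assumed to exceed such a constant. On $(\mathbb R^q)^I$ and on $\mathbb R^I$ we use the inner product $\langle v,w\rangle=I^{-1}\sum_sv_s^\top w_s$, with norm $|v|$. We call $v$ *centered* if $\sum_sv_s=0$. For matrices, $\|\cdot\|$ is the operator norm.

When analysing the tests we take $u$ to be centered, so that $|u|=\tau$. This amounts to moving $z^\top\bar u$ into $f$, which at most doubles the bounds on $f$ and $u$.

## 2. Inference for Random Effects with Cluster-Specific Covariates

### 2.1 Single-Graph Test Statistic

Let $\mathcal A_k$ be the partition of the cube into $2^k$ congruent cells obtained by bisecting the coordinates in turn. For $k\ge\underline k:=\lceil\log_2N\rceil$, put
$$M_k=N^22^{-k},\qquad B_k=2^{-k\gamma}=(M_k/N^2)^\gamma .$$
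On a subsample with $m$ observations per cluster, let the graph $G_k$ join two observations if they share a cell of $\mathcal A_k$ and belong to different clusters. When $m\asymp n$, the expected number of edges is of order $M_k$. The mean $f$ changes by at most $CB_k$ along an edge.

For $v\in(\mathbb R^q)^I$, let
$$D_{ij}(v)=\tfrac12\{z(X_i)+z(X_j)\}^\top(v_{s(i)}-v_{s(j)}).$$
Define the *edge score* $U_k$ and the *cluster Laplacian* $\hat L_k$ by
$$\langle v,U_k\rangle=\frac{2^k}{(mI)^2}\sum_{(i,j)\in G_k}D_{ij}(v)(Y_i-Y_j),\qquad
\langle v,\hat L_kw\rangle=\frac{2^k}{(mI)^2}\sum_{(i,j)\in G_k}D_{ij}(v)D_{ij}(w),$$
counting each edge once. Their moments are as follows.

**Lemma 2.1.** *Assume (A1)–(A3). Let $k\ge\underline k$ and $m\ge n/8$.*

*(a) $L_k=E\hat L_k$ preserves the space of centered vectors, and its eigenvalues there lie in a fixed interval $[c_L,C_L]\subset(0,\infty)$.*

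*(b) $EU_k=L_ku+b_k+e_k$, where $|e_k|\le CB_k\tau$ and $(b_k)_s=\int\psi_kg_s$. The function $\psi_k$ does not depend on $s$ and is bounded by $CB_k$. For every $j\ge k$, it varies by at most $CB_j$ on each cell of $\mathcal A_j$.*

*(c) For fixed $v$ and $w$,*
$$\operatorname{var}\langle v,U_k\rangle\le\frac{C|v|^2}{M_k},\qquad E|(\hat L_k-L_k)w|^2\le\frac{CI}{M_k}|w|^2 .$$

The proof is in Appendix A.1.

Take the least $k\ge\underline k$ with $2^k\ge(N^2/\sqrt I)^{1/(1+2\gamma)}$. Compute $U_k$ and $U_k'$ on two disjoint subsamples with $m=\lfloor n/2\rfloor$. The *single-graph test* rejects when
$$T_1=\langle U_k,U'_k\rangle>C\varrho_1^2,\qquad\text{where}\quad \varrho_1^2=\frac{\sqrt I}N+\Big(\frac{\sqrt I}{N^2}\Big)^{\frac{2\gamma}{1+2\gamma}} .$$
This choice of $k$ balances the squared bias $B_k^2$ against the noise $\sqrt I/M_k$.

### 2.2 Multiscale Test Statistic

The bias $b_k$ comes from integrating one function against all $I$ densities. Such vectors lie in an ellipsoid with few long axes, and those axes can be estimated without the responses. Suppose in this subsection that $\gamma<1/2$ and $n\ge20\log N$, and form four disjoint subsamples with $m=\lfloor n/4\rfloor$.

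From each cluster of the fourth subsample, retain an independent Poisson number of points with mean $\nu=m/4$. If any of these numbers exceeds $m$, the test accepts $H_0$. This has probability at most $Ie^{-m/2}=o(1)$, so we compute moments as if the supply of points were unlimited.

Let $\mathbf 1_s\in\mathbb R^I$ be the indicator of cluster $s$, and put
$$\hat W_k=\frac{2^k}{I\nu^2}\sum_A\big(\mathbf 1_{s_A}\mathbf 1_{t_A}^\top+\mathbf 1_{t_A}\mathbf 1_{s_A}^\top\big).$$
The sum is over the cells of $\mathcal A_k$ that hold exactly two retained points, and $s_A,t_A$ are their labels, possibly equal.

We regularize $\hat W_k$ as follows. Let $\delta_k=(I/M_k)^{1/2}$. Fix a $1/4$-net $\mathcal N$ of $\{v\in\mathbb R^I:|v|=1\}$ with at most $9^I$ points, and set
$$F_v(W)=\frac1I\sum_{s,t}W_{st}\,v_sv_t\,\mathbb 1\{|v_sv_t|\le1/\delta_k\}.$$
Let $\tilde W_k$ minimize $\max_{v\in\mathcal N}|F_v(W-\hat W_k)|$ over symmetric matrices $W$ with entries in $[0,\kappa/I]$.

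Let $\overline k$ be the largest $k$ with $M_k\ge I$. Given $k$ and $r\ge1$, collect the top $\lfloor r2^{-\gamma(j-k)}\rfloor$ eigenvectors of $\tilde W_j$ for each $j=k,\dots,\overline k$, taking all of them if this number exceeds $I$. Let $S_k(r)$ consist of the vectors in $(\mathbb R^q)^I$ whose $q$ coordinates all lie in the span of these eigenvectors. Finally, put
$$\eta=\sum_{j=\underline k}^{\overline k}B_j\delta_j^{1/2}.$$

**Lemma 2.2.** *Assume (A1)–(A3). For $\underline k\le k\le\overline k$ and $r\ge1$,*
$$\dim S_k(r)\le Cr,\qquad E\operatorname{dist}^2\big(b_k,S_k(r)\big)\le C\big(B_k^2/r+\eta^2\big).$$
*If $\hat W_j$ is used in place of $\tilde W_j$, the same holds with $\eta^2\log(2I)$ in place of $\eta^2$.*

The proof is in Appendix A.2.

We now choose a sequence of increasingly sparse graphs. Let $k_*$ be the largest $k$ with $M_k\ge\max(C_0I,N^{\iota_1})$, where $C_0$ is a large constant. Put $y=M_{k_*}N^{-\iota_1}\ge1$ and $a_0=k_*-\underline k$. While $2^{a_l/2}>y$, set $a_{l+1}=\lfloor3a_l/4\rfloor$. At the first $l$ with $2^{a_l/2}\le y$, set $\Lambda=l+1$ and $a_\Lambda=0$. Level $l$ uses the graph $G_{k_l}$, where $k_l=k_*-a_l$.

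Fix a smooth, compactly supported function $\phi$ with $\phi(x)=1/x$ on $[c_L,C_L]$. Let $R_l=\phi(\hat L_{k_l})$, computed on the third subsample. Define nested subspaces
$$\mathcal V_{-1}=(\mathbb R^q)^I,\qquad \mathcal V_l=\sum_{j=l}^{\Lambda-1}R_j\,S_{k_j}(2^{a_j})\quad(0\le l<\Lambda),\qquad\mathcal V_\Lambda=\{0\}.$$
Let $P_l$ be the orthogonal projection onto $\mathcal V_{l-1}\cap\mathcal V_l^\perp$. These projections are mutually orthogonal and sum to the identity. Set
$$\hat u=\sum_{l=0}^{\Lambda}P_lR_lU_{k_l}.$$
Each graph is thus used only in directions where its bias is small, and it passes the remaining directions to a sparser graph.

Compute $\hat u$ and $\hat u'$ from the scores of the first and second subsamples. The *multiscale test* rejects when
$$T_2=\langle\hat u,\hat u'\rangle>C\varrho_2^2,\qquad\text{where}\quad\varrho_2^2=\frac{\sqrt I}N+N^{-\iota_1}+\Lambda\eta^2 .$$

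## 3. Theoretical Results

### 3.1 Detection Boundary

Define
$$\rho^2=\frac{\sqrt I}{N}+N^{-\iota_1}+\min\left\{\Big(\frac{I}{N^2}\Big)^{2\gamma},\Big(\frac{\sqrt I}{N^2}\Big)^{\frac{2\gamma}{1+2\gamma}}\right\},\qquad
\ell_N=\begin{cases}1,&\gamma>1/4,\\ \log^3N,&\gamma=1/4,\\ \log\log N,&\gamma<1/4.\end{cases}$$

**Theorem 3.1.** *Under (A1)–(A3), one of the two tests of Section 2 has size at most $\alpha$, and power at least $1-\alpha$ whenever $\tau^2\ge C\ell_N\rho^2$. The choice of test depends only on $N$, $I$ and the fixed constants.*

*If $\gamma<1/4$ and $|\log I/\log N-\iota_1|\ge\epsilon>0$, the factor $\ell_N$ can be dropped, with $C$ then depending also on $\epsilon$.*

*Using $\hat W_j$ in place of $\tilde W_j$ gives a polynomial-time test, at the cost of at most a further factor $\log(2I)$.*

**Theorem 3.2.** *In the model (A1)–(A3), $\rho_*^2\ge c\rho^2$. This remains true when the errors are Gaussian given the covariates. If the first coordinate of $z$ is constant, it remains true for i.i.d. Gaussian errors of unknown variance that are independent of the covariates.*

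The proofs are in Appendices A.3 and A.4.

For $I\asymp N^\iota$ and $\iota_2=8\gamma/(1+4\gamma)$, the two theorems give the following exact orders.

| Smoothness | Number of clusters | Order of $\rho_*^2$ |
|---|---|---|
| $\gamma>1/4$ | $\iota\ge2-2\iota_1$ | $\sqrt I/N$ |
| $\gamma>1/4$ | $\iota<2-2\iota_1$ | $N^{-\iota_1}$ |
| $\gamma<1/4$ | $\iota<\iota_1$ | $N^{-\iota_1}$ |
| $\gamma<1/4$ | $\iota_1<\iota\le\iota_2$ | $(I/N^2)^{2\gamma}$ |
| $\gamma<1/4$ | $\iota\ge\iota_2$ | $(\sqrt I/N^2)^{2\gamma/(1+2\gamma)}$ |

In the first row, not knowing the mean costs only a constant. In the second and third rows, polynomially many clusters can be compared at the same rate as two, although the single-graph bound $\varrho_1^2$ grows with $I$. In the fourth row, the boundary is the squared bias of a graph with about $I$ edges. Each cluster then has a bounded expected degree, which is also where community detection in block models breaks down (Mossel, Neeman and Sly, 2015). In the last row, one sparse graph is optimal. No regime needs a graph with more than $O(N)$ expected edges.

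### 3.2 High-dimensional Covariates

When the covariates are driven by a few latent factors, only the number of factors matters.

**Corollary 3.3.** *Let $z\equiv1$, $n\ge3$ and $p\ge d$. Suppose that $X_i=\Phi(V_i)\in\mathbb R^p$, where the unobserved $V_i\in[0,1]^d$ satisfy (A1) and the unknown differentiable map $\Phi$ satisfies*
$$\kappa^{-1}\|v-v'\|\le\|\Phi(v)-\Phi(v')\|\le\kappa\|v-v'\|,\qquad\|D\Phi(v)-D\Phi(v')\|\le\kappa\|v-v'\|.$$
*Let $f$ be $\beta$-Hölder on $\mathbb R^p$ with constant $\kappa$, and assume (A3). Then the bounds on $\rho_*^2$ in Theorems 3.1 and 3.2 hold with constants that do not depend on $p$.*

In particular, $p$ may exceed $N$. The proof is in Appendix A.5.

## 4. Conclusion

Under (A1)–(A3), tests built from similarity graphs attain the optimal detection exponent for every number of clusters, for random slopes as well as intercepts. The graph supplies comparisons between responses, and its pattern of cluster labels shows which of those comparisons can be trusted. The appropriate graph density then depends on the contrast being tested.

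The results have several limits. They concern rates, and the tests require $(d,\beta,\kappa)$ and use conservative thresholds. We do not know whether the factors $\ell_N$ are needed in the two borderline cases, and we do not treat $\beta>1$. The lower bound uses densities that vanish on a small part of the cube, and effects that are related to the covariate distributions. The boundary may be smaller if either feature is excluded, for instance if the effects are drawn independently of those distributions.

## Appendix A. Proofs

### A.1 Proof of Lemma 2.1

Let $K_k(x,x')=2^k$ if $x,x'$ share a cell of $\mathcal A_k$, and let it be zero otherwise. Write $\Pi_k$ for averaging over cells, $\bar z=\{z(x)+z(x')\}/2$ and $\bar g=I^{-1}\sum_sg_s$.

(a) We have
$$\langle v,L_kv\rangle=\frac1{2I^2}\sum_{s,t}\iint K_k\,\{\bar z^\top(v_s-v_t)\}^2g_s(x)g_t(x')\,dx\,dx' .$$
The operator $L_k$ is symmetric and annihilates vectors that are constant in $s$, so it preserves centered vectors. For a unit vector $a\in\mathbb R^q$, put $h=(a^\top z)^2$. By (A1), (A2) and the Cauchy–Schwarz inequality,
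$$\kappa^3\ge\iint K_k(a^\top\bar z)^2g_sg_t\ge\frac1\kappa\int(\Pi_kh)(\Pi_kg_s)^2-CB_k\ge\frac{(\int g_s\Pi_kh)^2}{\kappa\int h}-CB_k .$$
Here $\int g_s\Pi_kh\ge\kappa^{-1}-CB_k$, $\int h\le\kappa^2$ and $B_k\le N^{-\gamma}$, so the right side is at least $c$. The claim follows because $(2I^2)^{-1}\sum_{s,t}\|v_s-v_t\|^2=|v|^2$ for centered $v$.

(b) For points $x,x'$ in clusters $s,t$, the mean difference of responses is
$$\{f(x)-f(x')\}+\bar z^\top(u_s-u_t)+\tfrac12\{z(x)-z(x')\}^\top(u_s+u_t).$$
The second term contributes $\langle v,L_ku\rangle$ to $E\langle v,U_k\rangle$. The third contributes at most $CB_k|v||u|$ in absolute value, and defines $e_k$. By antisymmetry, the first contributes $I^{-1}\sum_sv_s^\top\int\psi_kg_s$, where
$$\psi_k(x)=\int K_k(x,x')\,\bar z\,\{f(x)-f(x')\}\,\bar g(x')\,dx' .$$
Cells of $\mathcal A_j$ have diameter at most $C2^{-j/d}$, so the bounds on $\psi_k$ follow from (A1) and (A2).

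(c) Up to normalization, each statistic has the form $\sum_{i<j}h_{ij}$. Here $h_{ij}=h_{ji}$ depends on the observations $O_i,O_j$ and vanishes unless they share a cell. By Cauchy–Schwarz, $E(h_{ij}\mid O_i)^2\le\kappa2^{-k}E(h_{ij}^2\mid O_i)$. The Hoeffding decomposition and $2^k\ge N$ therefore give
$$\operatorname{var}\sum_{i<j}h_{ij}\le\sum_{i<j}Eh_{ij}^2+\sum_iE\Big\{\sum_{j\ne i}E(h_{ij}\mid O_i)\Big\}^2\le(1+2\kappa)\sum_{i<j}Eh_{ij}^2 .$$
For $\langle v,U_k\rangle$ we have $Eh_{ij}^2\le C2^{-k}\|v_{s(i)}-v_{s(j)}\|^2$, which gives the first bound. In the same way,
$$\operatorname{var}\langle v,\hat L_kw\rangle\le\frac C{M_kI^2}\sum_{s,t}\|v_s-v_t\|^2\|w_s-w_t\|^2 .$$
As $v$ runs over the orthonormal coordinate basis, $\sum_v\|v_s-v_t\|^2\le2qI$. Summing gives the second bound. ∎

### A.2 Proof of Lemma 2.2

*Step 1: the mean of $\hat W_j$.* For $A\in\mathcal A_j$, let $Q_A=(\int_Ag_s)_{s\le I}$ and $\lambda_A=\nu\sum_sQ_{A,s}\le\kappa$. Under Poisson sampling the cells are independent, and
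$$W_j:=E\hat W_j=\frac{2^j}I\sum_Ae^{-\lambda_A}Q_AQ_A^\top .$$
Thus $W_j$ is positive semidefinite, with entries in $[0,\kappa/I]$ and trace at most $\kappa$.

For a real function $\psi$, write $\mathcal Q\psi=(\int\psi g_s)_{s\le I}$. If $\psi$ is constant on the cells of $\mathcal A_j$, then
$$\langle v,\mathcal Q\psi\rangle^2\le\|\psi\|_\infty^2\frac{2^j}{I^2}\sum_A(v^\top Q_A)^2\le e^\kappa\|\psi\|^2_\infty\langle v,W_jv\rangle .\tag{1}$$

*Step 2: estimation of $W_j$.* We use the split into light and heavy pairs of Friedman, Kahn and Szemerédi (1989). For $v\in\mathcal N$, $F_v(\hat W_j)$ is a sum of independent terms, one per cell. Each is bounded by $C/(M_j\delta_j)$, and their variances sum to at most
$$\frac C{M_j^2}\sum_A\nu^2\sum_{s,t}Q_{A,s}Q_{A,t}v_s^2v_t^2\le\frac C{M_j}.$$
Bernstein's inequality gives
$$\mathbb P\{|F_v(\hat W_j-W_j)|>t\delta_j\}\le2\exp\{-cIt^2/(1+t)\}.$$
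A union bound then yields $E\max_{v\in\mathcal N}|F_v(\hat W_j-W_j)|\le C\delta_j$.

Let $D=\tilde W_j-W_j$. Since $W_j$ is feasible in the definition of $\tilde W_j$, we also have $E\max_{v\in\mathcal N}|F_v(D)|\le C\delta_j$. Since $|D_{st}|\le\kappa/I$,
$$|\langle v,Dv\rangle-F_v(D)|\le\frac{\kappa\delta_j}{I^2}\sum_{s,t}v_s^2v_t^2=\kappa\delta_j .$$
Together with $\|D\|\le2\max_{v\in\mathcal N}|\langle v,Dv\rangle|$, this shows that
$$E\|\tilde W_j-W_j\|\le C\delta_j.\tag{2}$$

For $\hat W_j$ we use the matrix Bernstein inequality (Tropp, 2015, Theorem 6.1.1). If $Z_A$ are independent, centered, symmetric $I\times I$ matrices with $\|Z_A\|\le R$ and $\|\sum EZ_A^2\|\le\sigma^2$, then
$$E\Big\|\sum Z_A\Big\|\le\sigma\sqrt{2\log(2I)}+\tfrac13R\log(2I).$$
Because $(\mathbf 1_s\mathbf 1_t^\top+\mathbf 1_t\mathbf 1_s^\top)^2\preceq2(\mathbf 1_s\mathbf 1_s^\top+\mathbf 1_t\mathbf 1_t^\top)$, we may take $R$ and $\sigma^2$ to be at most $C\delta_j^2$. As $\delta_j\le1$, (2) holds for $\hat W_j$ with an extra factor $\log(2I)$.

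*Step 3: approximation of the bias.* Let $r_j=\lfloor r2^{-\gamma(j-k)}\rfloor$. Then $\dim S_k(r)\le q\sum_jr_j\le Cr$. If a unit vector $v$ is orthogonal to the top $r_j$ eigenvectors of $\tilde W_j$, Weyl's inequality and the trace bound give
$$\langle v,W_jv\rangle\le\frac{\kappa}{r_j+1}+2\|\tilde W_j-W_j\|.\tag{3}$$

Decompose a coordinate $\psi$ of $\psi_k$ as
$$\psi=\Pi_k\psi+\sum_{j=k+1}^{\overline k}(\Pi_j-\Pi_{j-1})\psi+(\psi-\Pi_{\overline k}\psi).$$
By Lemma 2.1(b), the piece with index $j\in\{k,\dots,\overline k\}$ is constant on the cells of $\mathcal A_j$ and bounded by $CB_j$. The remainder is bounded by $CB_{\overline k}$, which is at most $C\eta$ because $M_{\overline k}<2I$. Apply (1)–(3) to each piece and use Minkowski's inequality:
$$\big\{E\operatorname{dist}^2(b_k,S_k(r))\big\}^{1/2}\le C\sum_{j=k}^{\overline k}B_j\big\{(r_j+1)^{-1/2}+\delta_j^{1/2}\big\}+C\eta .$$
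Finally, $B_j(r_j+1)^{-1/2}\le B_kr^{-1/2}2^{-\gamma(j-k)/2}$, which is summable in $j$. The same argument applies to $\hat W_j$. ∎

### A.3 Proof of Theorem 3.1

*Step 1: a criterion.* Suppose that, given some auxiliary data, a statistic $T$ has mean $|\mu|^2$ and standard deviation at most $C(|\mu|\varrho+\varrho^2)$. Suppose also that, with probability at least $1-\alpha/4$,
$$c\tau-C\varrho\le|\mu|\le C\tau+C\varrho .\tag{4}$$
By Chebyshev's inequality, $\big|T-|\mu|^2\big|\le C(|\mu|\varrho+\varrho^2)$ with probability at least $1-\alpha/4$. On the intersection of these two events, $T\le C'\varrho^2$ under $H_0$, and $T>C'\varrho^2$ whenever $\tau\ge C''\varrho$, for suitable constants $C',C''$. Both error probabilities are then at most $\alpha/2$. This leaves room for the event that a Poisson count exceeds $m$.

We will also use the following fact. If $Z,Z'$ are independent mean-zero vectors with covariance operators at most $\sigma^2P$, where $P$ is a projection, then
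$$E\langle Z,Z'\rangle^2\le\sigma^4\operatorname{rank}P.\tag{5}$$

*Step 2: the single-graph test.* Let $\mu=EU_k$. The choice of $k$ gives $B_k^2+\sqrt I/M_k\le C\varrho_1^2$. Parts (a) and (b) of Lemma 2.1 give (4) with $\varrho=\varrho_1$. Part (c) and (5) give
$$\operatorname{var}T_1\le C\big(|\mu|^2/M_k+I/M_k^2\big).$$
So this test succeeds for $\tau\ge C\varrho_1$.

*Step 3: the mean of the multiscale score.* Condition on the third and fourth subsamples, and let $\mu=\sum_lP_lR_lEU_{k_l}$. Then
$$\mu-u=\sum_lP_l\big\{(R_lL_{k_l}u-u)+R_le_{k_l}+R_lb_{k_l}\big\}.$$

For the first term, use Duhamel's formula
$$e^{it\hat L}-e^{itL}=i\int_0^te^{i(t-s)\hat L}(\hat L-L)e^{isL}\,ds.$$
For fixed $w$, the vector $e^{isL_k}w$ is not random. Applying Lemma 2.1(c) to its real and imaginary parts gives
$$\big\{E|(e^{it\hat L_k}-e^{itL_k})w|^2\big\}^{1/2}\le C|t|\delta_k|w|.$$
Integrate this against the Fourier transform of $\phi$, with $w=L_{k_l}u$. Since $\phi(L_{k_l})L_{k_l}u=u$, we obtain
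$$E|R_lL_{k_l}u-u|^2\le C(I/M_{k_l})\tau^2.$$

The second term has norm at most $CB_{k_l}\tau$, since $\|R_l\|\le\|\phi\|_\infty$.

For the third term with $l<\Lambda$, note that $P_lR_l$ annihilates $S_{k_l}(2^{a_l})$. Lemma 2.2 therefore gives
$$E|P_lR_lb_{k_l}|^2\le C\big(B_{k_*}^22^{-(1-2\gamma)a_l}+\eta^2\big).$$
For $l=\Lambda$, the left side is at most $CB_{k_*}^2$.

The integers $a_0,\dots,a_{\Lambda-1}$ are distinct, and $\gamma<1/2$. Summing over the orthogonal components yields
$$E|\mu-u|^2\le C_1(C_0^{-1}+N^{-2\gamma})\tau^2+C_1(B_{k_*}^2+\Lambda\eta^2),$$
where $C_1$ does not depend on $C_0$. Fix $C_0$ so that, for large $N$, the coefficient of $\tau^2$ is at most $\alpha/16$. Since $(N^{\iota_1}/N^2)^{2\gamma}=N^{-\iota_1}$ and $(I/N^2)^{2\gamma}\le B_{\overline k}^2\le C\eta^2$, we have $B_{k_*}^2\le C\varrho_2^2$. By Markov's inequality, $|\mu-u|\le\tau/2+C\varrho_2$ with probability at least $1-\alpha/4$. This gives (4).

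*Step 4: its variance.* Let $Z_l=P_lR_l(U_{k_l}-EU_{k_l})$, and define $Z_l'$ from the second subsample. Their conditional covariance operators are at most $(C/M_{k_l})P_l$, and
$$T_2-|\mu|^2=\sum_l\langle P_l\mu,Z_l+Z_l'\rangle+\sum_l\langle Z_l,Z_l'\rangle .$$
By the Minkowski and Cauchy–Schwarz inequalities, the first sum has standard deviation at most
$$C|\mu|\Big(\sum_lM_{k_l}^{-1}\Big)^{1/2}\le C|\mu|N^{-\iota_1/2}.$$
By (5), the second has standard deviation at most $C\sum_l(\operatorname{rank}P_l)^{1/2}/M_{k_l}$. For $l\ge1$ we have $\operatorname{rank}P_l\le\dim\mathcal V_{l-1}\le C2^{a_{l-1}}$. The terms of this sum are therefore at most

- $C\sqrt I/N$ for $l=0$;
- $C2^{a_{l-1}/2-a_l}/M_{k_*}\le C2^{-a_{l-1}/4}N^{-\iota_1}$ for $1\le l<\Lambda$;
- $Cy/M_{k_*}=CN^{-\iota_1}$ for $l=\Lambda$.

Their total is at most $C\varrho_2^2$. So the multiscale test succeeds for $\tau\ge C\varrho_2$.

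*Step 5: the rates.* If $\gamma\ge1/2$, then $\varrho_1^2\le2\sqrt I/N$ and we are done.

Next let $\gamma<1/2$ and $n<20\log N$, so that $I=N^{1-o(1)}$. The second term of $\varrho_1^2$ is then $N^{-3\gamma/(1+2\gamma)+o(1)}$. It is below $(I/N^2)^{2\gamma}$ if $\gamma<1/4$, and below $\sqrt I/N$ if $\gamma>1/4$. It equals $n^{1/3}\sqrt I/N$ if $\gamma=1/4$. In each case the single-graph test suffices.

In the remaining case, use the test with the smaller of $\varrho_1$ and $\varrho_2$. It is enough to show that
$$\Lambda\eta^2\le C\ell_N\big\{\sqrt I/N+N^{-\iota_1}+(I/N^2)^{2\gamma}\big\}.\tag{6}$$
The terms of $\eta$ equal $N^{-2\gamma}I^{1/4}M_j^{\gamma-1/4}$, with $I\le M_j\le N$. Hence
$$\eta^2\le C\times\begin{cases}N^{1/2-2\gamma}\sqrt I/N,&\gamma>1/4,\\(\log N)^2\sqrt I/N,&\gamma=1/4,\\(I/N^2)^{2\gamma},&\gamma<1/4.\end{cases}$$
Also $a_l\le(3/4)^l\log_2N$, so $\Lambda\le C\log\log N$. This proves (6).

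Now let $\gamma<1/4$. If $I\le N^{\iota_1-\epsilon}$, then $\eta^2\le CN^{-\iota_1-2\gamma\epsilon}$, which absorbs $\Lambda$. If $I\ge N^{\iota_1+\epsilon}$, then $y\ge N^\epsilon$, so $\Lambda$ is bounded in terms of $\epsilon$. In both cases (6) holds without $\ell_N$.

If $\hat W_j$ is used, replace $\eta^2$ by $\eta^2\log(2I)$ throughout, including in $\varrho_2$. The test then needs only cell counts and linear algebra in dimension $qI$. ∎

### A.4 Proof of Theorem 3.2

Let $\mathbb P_0$ be a mixture of null laws and $\mathbb P_1$ a mixture of laws in the model. If
$$\operatorname{TV}(\mathbb P_0,\mathbb P_1)+\mathbb P_1(\tau^2<t)<1-2\alpha,$$
then $\rho_*^2\ge t$. We treat the three terms of $\rho^2$ separately. Write $z_1$ for the first coordinate of $z$, and let $\mathbf e=(1,0,\dots,0)^\top\in\mathbb R^q$. Other symbols introduced here are local to this proof.

*Step 1: the term $\sqrt I/N$.* Take $g_s\equiv1$, $f=0$ and standard normal errors. Under $\mathbb P_0$ let $u=0$. Under $\mathbb P_1$ let $u_{2j-1}=-u_{2j}=\pm b\mathbf e$ with independent random signs, and let $u_I=0$ if $I$ is odd. Given the covariates,
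$$1+\chi^2(\mathbb P_1\|\mathbb P_0)\le\cosh(2n\kappa^2b^2)^{I/2}\le\exp(In^2\kappa^4b^4).$$
Take $b^2=c\sqrt I/N$ with $c$ small.

*Step 2: a construction for the other terms.* We match Gaussian moments, as in Shen et al. (2020). As there and in Kennedy et al. (2024), the densities have gaps in which the mean can change.

Let $r=\lceil1/\gamma\rceil$. There are real *nodes* $w_1,\dots,w_J$ whose uniform distribution has the same first $2r$ moments as $N(0,1)$ (cf. Seymour and Zaslavsky, 1984). To obtain them, start from the Gauss–Hermite rule with $2r$ points and move its weights to nearby rationals. The moments can be restored by moving the points, because the Jacobian is a scaled Vandermonde matrix. Then repeat each point in proportion to its weight. We regard repeated nodes as distinct.

Let $H_j$ be the orthonormal Hermite polynomials, and define the symmetric function
$$\pi(\theta,w)=\sum_{j=0}^ra^jH_j(\theta)H_j(w).$$
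Fix $a\in(0,1)$ so small that $|\pi-1|\le\omega:=1/(10\kappa^2)$ at all pairs of nodes. By Mehler's formula, every polynomial $h$ of degree at most $r$ satisfies
$$\frac1J\sum_t\pi(\theta,w_t)h(w_t)=E\,h\big(a\theta+\sqrt{1-a^2}\,\zeta\big),\qquad\zeta\sim N(0,1).$$
In particular, the weights $\pi(\theta,w_t)/J$ sum to one. A Taylor expansion of the shifted normal density in $L^1$ now gives, for each node $\theta$ and each $|b'|\le1$,
$$\operatorname{TV}\Big(\frac1J\sum_t\pi(\theta,w_t)N\big(b'w_t,\tfrac12\big),\ N\big(ab'\theta,\tfrac12+(1-a^2)b'^2\big)\Big)\le C|b'|^{r+1}.\tag{7}$$

Let $K$ be the $d$th power of an integer, and cut the cube into $K$ congruent cubic cells. Cut each cell into $J$ equal slabs, and shrink each slab about its centre to a fraction $1-\omega$ of its volume. The resulting *sites* are at distance at least $cK^{-1/d}$ from one another. Let $g_0$ be the uniform density on their union.

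Independently in each cell, assign the $J$ nodes to the $J$ sites by a uniform random permutation. Let $\xi(x)$ be the node at $x$. Put $b=c_1K^{-\gamma}$, with $c_1\le1$ a small constant. Then $b\xi z_1$ is $\beta$-Hölder with constant $\kappa$ on the sites, and it extends to the cube with the same constant by McShane's theorem.

We use only the densities $g_0$ and $\pi(\theta,\xi)g_0$. They satisfy (A1). They also satisfy (A2), being within $3\omega$ of the uniform density in $L^1$. Each gives mass $1/K$ to every cell. So the observations fall into cells uniformly and independently, whatever $\theta$ and $\xi$ are. Call a cell *crowded* if it holds at least two observations.

*Step 3: the term $N^{-\iota_1}$.* Let $\theta_s$ be the largest node for $s\le I/2$ and the smallest node otherwise. Under both hypotheses, take $g_s=\pi(\theta_s,\xi)g_0$. Set
$$\begin{aligned}\mathbb P_0:&\quad f=b\xi z_1,&&u=0,&&\varepsilon\sim N(0,\tfrac12),\\
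\mathbb P_1:&\quad f=0,&&u_s=ab\theta_s\mathbf e,&&\varepsilon\mid X\sim N\big(0,\tfrac12+(1-a^2)b^2z_1(X)^2\big).\end{aligned}$$

Given the allocation of observations to cells, the cells are independent. For an observation alone in its cell, averaging over the permutation and applying (7) shows that its two laws are within $Cb^{r+1}$ in total variation. In crowded cells, reveal $\xi$. The covariates then have the same law under both hypotheses, and each response contributes at most $Cb^2$ to the Kullback–Leibler divergence. The expected number of observations in crowded cells is at most $N^2/K$. By Pinsker's inequality,
$$\operatorname{TV}(\mathbb P_0,\mathbb P_1)\le CNb^{r+1}+C(b^2N^2/K)^{1/2}.$$

Let $K$ be the least $d$th power above $C_2N^{2/(1+2\gamma)}$. The first term tends to zero because $r\ge1/\gamma$, and the second is small when $C_2$ is large. Under $\mathbb P_1$ we have $\tau^2\ge cb^2\ge cN^{-\iota_1}$.

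*Step 4: hypotheses for the last term.* When $I$ is bounded, the last term of $\rho^2$ is at most $CN^{-\iota_1}$. We may therefore assume that $I$ exceeds a large constant. Let $K$ be the least $d$th power above
$$C_2\max\big\{N^2/I,\ (N^2/\sqrt I)^{1/(1+2\gamma)}\big\}.$$
For fixed $C_2\ge1$, $b^2$ has the order of the last term of $\rho^2$. Moreover,
$$K\ge N,\qquad Nb^{r+1}\to0,\qquad N^2/K\le C_2^{-1}\min\big(I,\sqrt I/b^2\big).\tag{8}$$

Give each cluster an independent, uniformly chosen node $\theta_s$, called its *type*. Set
$$\begin{aligned}\mathbb P_1:&\quad g_s=\pi(\theta_s,\xi)g_0,&&f=b\xi z_1,&&u_s=-ab\theta_s\mathbf e,&&\varepsilon\sim N(0,\tfrac12),\\
\mathbb P_0:&\quad g_s=g_0,&&f=(1-a^2)b\xi z_1,&&u=0,&&\varepsilon\mid X\sim N\big(0,\tfrac12+(1-a^2)a^2b^2z_1(X)^2\big).\end{aligned}$$
Under $\mathbb P_1$, we have $\tau^2\ge a^2b^2/2$ with probability at least $1-C/I$.

Define $\tilde{\mathbb P}_0$ like $\mathbb P_1$, but give every observation its own independent type. Given $\xi$, each covariate then has density $g_0$. Given also $X=x$, the type has weights $\pi(\cdot,\xi(x))/J$. Applying (7) with $b'=-abz_1(x)$ gives
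$$\operatorname{TV}(\mathbb P_0,\tilde{\mathbb P}_0)\le CNb^{r+1}.$$

Next consider an observation that is alone in its cell under $\mathbb P_1$. Whatever its type, its covariate is uniform on the sites of the cell. By (7), its response given $X$ is within $Cb^{r+1}$ of $N(0,\frac12+(1-a^2)b^2z_1(X)^2)$, which does not involve the type. Let $\tilde{\mathbb P}_1$ be obtained from $\mathbb P_1$ by giving every such observation a fresh independent type. Then
$$\operatorname{TV}(\mathbb P_1,\tilde{\mathbb P}_1)\le CNb^{r+1}.$$
It remains to compare $\tilde{\mathbb P}_1$ with $\tilde{\mathbb P}_0$.

*Step 5: the second moment.* Condition on the cell counts $(k_A)$. Each cell has $k_A$ slots, and the observations fill the slots in uniformly random order. Consider a crowded cell $A$ with $k=k_A$. Let $p_\vartheta$ be the density of its contents when their types are $\vartheta=(\vartheta_1,\dots,\vartheta_k)$, averaged over $\xi$. Let $p_0$ be the average of $p_\vartheta$ over all $J^k$ type vectors, and put
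$$\Theta_A(\vartheta,\vartheta')=\int\frac{p_\vartheta\,p_{\vartheta'}}{p_0}\in[0,J^k].$$
Let $\theta'$ be an independent copy of $\theta=(\theta_s)$. The conditional divergence of $\tilde{\mathbb P}_1$ from $\tilde{\mathbb P}_0$ satisfies
$$1+\chi^2=E\prod_{A\text{ crowded}}\Theta_A(\vartheta_A,\vartheta'_A),\tag{9}$$
where $\vartheta_A$ and $\vartheta_A'$ list the types of the observations in $A$ under $\theta$ and $\theta'$.

Fix $\theta$ and $\theta'$, and let $\nu$ be the empirical distribution of the pairs $(\theta_s,\theta'_s)$. Let $m$ be the number of slots in crowded cells. These slots receive pairs drawn without replacement from a population of size $N$ with distribution $\nu$.

We claim that, for $m<N$, any sequence of pairs is at most $(1-m/N)^{-J^2}$ times as likely as it would be with replacement. Suppose that pair $h$ occurs $N_h$ times in the population and $m_h\le N_h$ times in the sequence. The ratio of the two probabilities is
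$$\prod_h\prod_{j=0}^{m_h-1}(1-j/N_h)\Big/\prod_{j=0}^{m-1}(1-j/N).$$
Order the $m$ numbers $j/N_h$ as $t_0\le\dots\le t_{m-1}$. At most $tN+J^2$ of them lie in $[0,t]$, so $t_i\ge(i-J^2)/N$. The numerator therefore cancels all but at most $J^2$ factors of the denominator, which proves the claim.

With replacement, the expectation in (9) factors over the cells into the terms
$$\bar\Theta_A=\sum_{\vartheta,\vartheta'}\Theta_A(\vartheta,\vartheta')\prod_{i=1}^k\nu(\vartheta_i,\vartheta_i').$$
Let $\nu_0$ be uniform on pairs of nodes, and put $\Delta=\|\nu-\nu_0\|_1\le2$. Expand $\bar\Theta_A$ in powers of $\nu-\nu_0$. The constant term is $1$. The terms of order two and higher total at most $(3J)^k\Delta^2$.

For the linear term, let $\bar p_w$ be the average of $p_\vartheta$ over those $\vartheta$ with $\vartheta_1=w$. Since $\nu-\nu_0$ sums to zero, the linear term equals
$$k\sum_{w,w'}(\nu-\nu_0)(w,w')\int\frac{(\bar p_w-p_0)(\bar p_{w'}-p_0)}{p_0}.$$
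If $b$ were zero, $\bar p_w$ would not depend on $w$. Indeed, averaging over the other types removes their factors $\pi$, and averaging over $\xi$ then removes the first factor. Restoring $b$ shifts each of $k$ normal means by at most $Cb$. By convexity and the triangle inequality, the squared Hellinger distance between $\bar p_w$ and $p_0$ is at most $Ckb^2$. Because $\bar p_w\le Jp_0$, it follows that $\int(\bar p_w-p_0)^2/p_0\le Ckb^2$.

By Cauchy–Schwarz, the linear term is at most $Ck^2b^2\Delta$. Hence, for a constant $D\ge2$,
$$\bar\Theta_A\le1+D^{k_A}(b^2\Delta+\Delta^2).$$

*Step 6: conclusion.* Let $\Xi=\sum_{A\text{ crowded}}D^{k_A}$, so that $m\le\Xi$. Since $K\ge N$,
$$E\,\Xi\le K\sum_{k\ge2}\frac{(DN/K)^k}{k!}\le\frac{CN^2}K.$$
By (8) and Markov's inequality, $\Xi\le C_2^{-1/2}\min(I,\sqrt I/b^2)$ with probability at least $1-CC_2^{-1/2}$. For such cell counts, Step 5 gives
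$$1+\chi^2\le\big(1-C_2^{-1/2}\big)^{-J^2}\,E\exp\big\{C_2^{-1/2}(\sqrt I\Delta+I\Delta^2)\big\}.$$
Hoeffding's inequality gives $\mathbb P(\sqrt I\Delta>t)\le2J^2e^{-2t^2/J^4}$. So the right side tends to $1$ as $C_2\to\infty$, uniformly in $N$ and $I$. Thus $\operatorname{TV}(\tilde{\mathbb P}_0,\tilde{\mathbb P}_1)$ can be made arbitrarily small, and $\rho_*^2\ge a^2b^2/2$.

All errors used above are Gaussian given the covariates. When $z_1$ is constant, they are i.i.d. and independent of the covariates. ∎

### A.5 Proof of Corollary 3.3

For the lower bound, take $\Phi$ to be the inclusion of the cube in $\mathbb R^p$.

For the upper bound, we build a local chart by random projection, in the spirit of Baraniuk and Wakin (2009). Appendices A.1–A.3 use only $\int g_s\le1$, rather than $\int g_s=1$. So Theorem 3.1 also applies when some observations lie in no cell. For $z\equiv1$, the last condition in (A2) then reads $\int g_s\ge\kappa^{-1}$.

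Set aside one observation from each cluster, and let $x_0=\Phi(v_0)$ be the one from cluster 1. Let $\Gamma$ be an independent $d\times p$ matrix of standard normal entries. Each of the following events has probability at least $1-\alpha/6$, with constants that do not depend on $p$.

1. The singular values of $\Gamma D\Phi(v_0)$ lie in $[2c_3,C_3]$. This holds because the matrix is $d\times d$, with independent Gaussian rows whose covariance has eigenvalues in $[\kappa^{-2},\kappa^2]$.

2. For a small constant $t$, $\|\Gamma\{D\Phi(v)-D\Phi(v_0)\}\|\le c_3$ on $\mathcal D=\{v\in[0,1]^d:\|v-v_0\|\le\kappa t\}$. Each entry is a Gaussian process that vanishes at $v_0$ and has increments of standard deviation at most $\kappa\|v-v'\|$. By the Sudakov–Fernique inequality, the expected supremum of the norm is at most $Ct$, and Markov's inequality applies.

3. The ball $\{x:\|x-x_0\|\le t\}$ has probability at least $c$ in cluster 1, and hence at least $c/\kappa$ in every cluster. To see this, partition the cube into a bounded number of sets of diameter at most $t/\kappa$. For small $c$, the sets of probability below $c$ have total probability at most $\alpha/6$.

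On the first two events, $\Gamma\circ\Phi$ is bi-Lipschitz on the convex set $\mathcal D$, which contains the preimage of the ball. Give each remaining observation in the ball the new covariate
$$(\tfrac12,\dots,\tfrac12)^\top+\Gamma(X_i-x_0)/C,$$
with $C$ large enough that it lies in the cube. Place the other observations in no cell.

Given $x_0$ and $\Gamma$, and on the three events, the new covariates have densities of total mass at most one that satisfy the bounds in (A1) and (A2) with a larger $\kappa$. The mean is a $\beta$-Hölder function of the new covariate, and it extends to the cube by McShane's theorem. Theorem 3.1, applied with $\alpha/2$ and cluster size $n-1$, completes the proof. ∎
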